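\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,xspace,tikz,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{myclaim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\congest}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\local}{\ensuremath{\mathsf{LOCAL}}\xspace}

\title{On the Distributed Hardness of the Minimum Triangle Edge Transversal: A Proof with One Gadget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{minimum triangle edge transversal} problem asks for a smallest set of edges whose removal leaves a graph without triangles. Censor-Hillel and Khoury (2024) proved that solving it exactly in an $n$-node network takes $\Omega(n^2/\log^2 n)$ rounds in the \congest model. Their construction combines auxiliary cliques, connectors, bit-gadgets and rings of twenty triangles.

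This work gives a short proof of the same bound, for both the search and the decision problem, and for randomized as well as deterministic algorithms. All of the above components are replaced by copies of one three-node gadget, and the analysis comes down to one count of edges. The only result used without proof is the communication lower bound for set disjointness.
\end{abstract}

\section{Introduction}
Triangle-freeness is among the most studied properties in distributed graph algorithms, and it is natural to ask how far a given network is from having it. An edge \emph{covers} the triangles that contain it, and a \emph{triangle edge transversal} is a set of edges that covers every triangle. Finding a smallest such set is the \emph{minimum triangle edge transversal (MTET) problem}.

We work in the \congest model~\cite{Peleg}. The $n$ nodes of the input graph have unique identifiers, and in each synchronous round every node may send $O(\log n)$ bits to each neighbor. A transversal is output by having nodes mark edges that are incident to them. In the decision version, all nodes are given an integer $M$ and must determine whether there is a transversal of size $M$.

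The distributed study of MTET was initiated by Censor-Hillel and Khoury~\cite{CK24}. Their main theorem is a near-quadratic lower bound for exact solutions. It is tight up to logarithmic factors, since the nodes can learn the whole graph in $O(n^2)$ rounds.

\subsection{Our Contribution}
We give a simpler proof of that theorem~\cite[Theorem 4]{CK24}, in the following form.

\begin{theorem}\label{thm:main}
Consider a \congest algorithm, either deterministic or randomized with success probability at least $2/3$, that finds a minimum triangle edge transversal, or that decides for a given $M$ whether a transversal of size $M$ exists. Its worst-case round complexity on $n$-node networks is $\Omega(n^2/\log^2 n)$. This holds already for unweighted networks of diameter at most $4$.
\end{theorem}

The bound is theirs, and our contribution is the construction and its analysis. We use no statement of~\cite{CK24} and no earlier lower bound for a graph problem.

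\subsection{Technical overview of the \congest lower bound}
We reduce from 2-party set disjointness, in the framework of~\cite{PR00,ACKP21}. Alice and Bob hold $k^2$ bits each. These have to be encoded in a graph with $O(k)$ nodes, in which only $O(\log k)$ edges join the two players' parts.

We keep the skeleton of~\cite{CK24}, which adapts the vertex cover construction of~\cite{CKP17,ACKP21}. Each player has two \emph{blocks} of $k$ nodes, and every $0$ in the player's input becomes an edge between these blocks. Each player also has a center, joined to the nodes of both blocks by edges that we call \emph{spokes}. Think of a transversal as selecting the set $R$ of block nodes whose spokes it does \emph{not} contain.

\medskip\noindent\textbf{The Challenges.} The rest of the graph has to control $R$ in two ways.

\smallskip\noindent\underline{\textbf{Challenge 1:}} A small transversal should select one node in each block. In~\cite{CK24}, each block is attached for this purpose, through a layer of connectors, to a large clique. The block size is defined in terms of the optimal transversals of this clique, so their structure has to be studied first.

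\smallskip\noindent\underline{\textbf{Challenge 2:}} The two players should select the same indices. In~\cite{CK24}, the indices are copied into bit-gadgets, which are then compared across the cut by rings of $20$ triangles, each with $14$ auxiliary nodes.

\smallskip
We treat the two challenges as one. Both can be expressed by \emph{tests} of the form ``$R$ should not meet both $P$ and $Q$'', where a failed test costs one extra edge. Selecting a node saves one spoke. If every node is tested against the rest of its block, then this saving is lost unless the node is the only one selected in its block. Hence at most four edges can be saved, one per block. Another $O(\log k)$ tests cancel a saving whenever the players' indices differ in some bit.

A test is implemented by a strip of five triangles that leads from the spoke of a node of $P$ to the spoke of a node of $Q$ (Figure~\ref{fig:gadget}). Covering the strip takes three edges, but two suffice if an end triangle is already covered by its spoke. All pairs in $P\times Q$ share the three middle triangles, so a test adds only three nodes, however large $P$ and $Q$ are.

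\subsection{Related Work}
The closest work is~\cite{CK24}, which contains the only earlier proof of the lower bound that we know of. It also gives an $\Omega(D)$ lower bound in the \local model, where $D$ is the diameter, and several approximation algorithms. We do not revisit these results.

The first near-quadratic lower bounds for natural problems in \congest, including minimum vertex cover, are from~\cite{CKP17,ACKP21}, and further problems are treated in~\cite{BCDELP19}. Comparing indices bit by bit in order to keep the cut small is the idea of the bit-gadget~\cite{ACK16}, and our bit tests are a form of it.

In the centralized setting, MTET has a $2$-approximation~\cite{Krivelevich}, and a $(2-\epsilon)$-approximation would yield one for vertex cover~\cite{KLN10}. The link between the two problems is that the edges at an apex over a triangle-free graph behave like the nodes of a vertex cover, and this is also the role of the spokes here. Our gadget draws on two further known ideas. Its nodes $u$ and $v$ carry out Poljak's double subdivision of an edge~\cite{Poljak}, applied to a whole biclique at once. Passing a constraint along an odd number of consecutive triangles is the principle behind the rings of~\cite{CK24}.

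\section{Hardness of Exact Computation of MTET}
We first describe the tests, with no reference to a graph, and then implement them. We write $uv$ for an edge and $uvw$ for a triangle. Logarithms are in base $2$.

\subsection{Preliminaries}
Let $k\ge 2$ be a power of $2$. For $0\le i<k$, let $i_h$ be the bit in position $h$ of the binary representation of $i$. The four \emph{blocks} are the disjoint sets
\[
A_s=\{a_s^i: 0\le i<k\},\qquad B_s=\{b_s^i: 0\le i<k\},\qquad s\in\{1,2\},
\]
and their elements are the \emph{block nodes}. For $0\le i,j<k$, let $R_{ij}=\{a_1^i,a_2^j,b_1^i,b_2^j\}$.

\begin{definition}[A test]
A \emph{test} is an ordered pair $(P,Q)$ of disjoint nonempty sets, each of which is contained in a single block. A set $R$ of block nodes \emph{fails} the test if it meets both $P$ and $Q$, and \emph{passes} it otherwise.
\end{definition}

We use the following $t=4k+4\log k$ tests, and denote by $f(R)$ the number of them that $R$ fails.

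\smallskip\noindent\underline{Selection tests:} For every block $X$ and every $r\in X$, the test $(\{r\},\,X\setminus\{r\})$.

\smallskip\noindent\underline{Bit tests:} For every $s\in\{1,2\}$, $0\le h<\log k$ and $\beta\in\{0,1\}$, the test
\[
\bigl(\{a_s^i : i_h=\beta\},\ \{b_s^i : i_h\ne\beta\}\bigr).
\]

\begin{myclaim}\label{clm:tests}
Every set $R$ of block nodes satisfies $f(R)\ge |R|-4$, with equality if and only if $R=R_{ij}$ for some $i,j$.
\end{myclaim}

\begin{proof}
The set $R$ fails the selection test of $r$ exactly when $r\in R$ and $r$ is not the only node of $R$ in its block. At most four nodes of $R$ are alone in their blocks, so $f(R)\ge|R|-4$. Equality holds if and only if $R$ has the form $\{a_1^i,a_2^j,b_1^{i'},b_2^{j'}\}$ and passes all bit tests. A set of this form passes all bit tests if and only if $i_h=i'_h$ and $j_h=j'_h$ for every $h$, that is, $i=i'$ and $j=j'$.
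\end{proof}

\subsection{A Near-Quadratic Lower Bound in the \congest Model}

\noindent\textbf{Set disjointness.} Alice holds $x\in\{0,1\}^K$ and Bob holds $y\in\{0,1\}^K$. The two strings \emph{intersect} if they have a $1$ in a common position. We rely on the following classical result.

\begin{theorem}[\cite{KS92,Razborov}]\label{thm:disj}
A randomized 2-party protocol that decides whether $x$ and $y$ intersect, and is correct with probability at least $2/3$ on every input, must exchange $\Omega(K)$ bits in the worst case.
\end{theorem}

\noindent\textbf{The fixed graph construction.} The fixed graph $G$ contains the four blocks and two \emph{centers}: $a$ is the center of $A_1$ and $A_2$, and $b$ is the center of $B_1$ and $B_2$. Every block node is joined to the center of its block by an edge, called its \emph{spoke}.

For each of the $t$ tests $(P,Q)$ we add a \emph{gadget} (Figure~\ref{fig:gadget}). Let $p$ and $q$ be the centers of the blocks that contain $P$ and $Q$, respectively, where possibly $p=q$. Add a triangle on three new nodes $u,v,w$, and join
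\[
u \text{ to all of } P\cup\{p\},\qquad v \text{ to all of } Q\cup\{q\},\qquad w \text{ to all of } \{p,q\}.
\]
The \emph{edges of the gadget} are those incident to $u$, $v$ or $w$, so different gadgets share no edge. There are no other edges in $G$. In particular, the blocks are independent sets, and $a$ and $b$ are not adjacent.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[nd/.style={circle,draw,minimum size=7mm,inner sep=0pt}]
\node[nd] (r) at (-3.6,0) {$r$};
\node[nd,fill=black!12] (u) at (-1.2,0) {$u$};
\node[nd,fill=black!12] (v) at (1.2,0) {$v$};
\node[nd] (rr) at (3.6,0) {$r'$};
\node[nd] (p) at (-2.4,1.6) {$p$};
\node[nd,fill=black!12] (w) at (0,1.6) {$w$};
\node[nd] (q) at (2.4,1.6) {$q$};
\draw (r)--(u) (u)--(v) (v)--(rr) (p)--(w) (w)--(q) (p)--(u) (w)--(v);
\draw[dashed] (p)--(r) (q)--(rr);
\draw[red,line width=2pt] (u)--(w) (q)--(v);
\end{tikzpicture}
\caption{The gadget of a test $(P,Q)$, drawn with one node $r\in P$ and one node $r'\in Q$. In a selection test, $p$ and $q$ are the same node. Spokes are dashed. The two bold edges suffice once all spokes of $P$ are taken.}
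\label{fig:gadget}
\end{figure}

\begin{myclaim}\label{clm:gadget}
Let $R$ be a set of block nodes, and let $S_R$ be the set of spokes of the block nodes outside $R$. The following hold for every test $(P,Q)$ and its gadget.
\begin{enumerate}
\item A transversal of $G$ whose set of spokes is $S_R$ contains at least two edges of the gadget, and at least three if $R$ fails the test.
\item If $R$ passes the test, then $S_R$ and two suitable edges of the gadget cover all triangles of $G$ that contain $u$, $v$ or $w$.
\end{enumerate}
\end{myclaim}

\begin{proof}
(1) The triangles $puw$, $uvw$ and $qvw$ consist of edges of the gadget, and no edge lies in all three. Hence two edges are needed. If there are nodes $r\in R\cap P$ and $r'\in R\cap Q$, then $r\neq r'$, and the triangles $pur$, $uvw$ and $qvr'$ are pairwise edge-disjoint. Their only edges outside the gadget are the spokes of $r$ and $r'$, which are not in the transversal. Hence three edges are needed.

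(2) The triangles that contain $w$ are $puw$, $uvw$ and $qvw$. Since $P$ and $Q$ are disjoint, the only other triangle that can contain both $u$ and $v$ is $quv$, which exists when $p=q$. Since $P$ and $Q$ are independent sets, the remaining triangles through $u$ or $v$ are $pur$ for $r\in P$ and $qvr'$ for $r'\in Q$. By the symmetry of the gadget, we may assume that $R\cap P=\emptyset$. Then $S_R$ covers the triangles $pur$, and each of the others contains $uw$ or $qv$.
\end{proof}

\noindent\textbf{Adding the input edges.} Let $x,y\in\{0,1\}^{k^2}$ be indexed by the pairs $0\le i,j<k$. The graph $G_{x,y}$ consists of $G$ and the following \emph{input edges}: $a_1^ia_2^j$ whenever $x_{ij}=0$, and $b_1^ib_2^j$ whenever $y_{ij}=0$.

The input edges form a bipartite graph, and no gadget node has neighbors in two different blocks. Therefore each input edge lies in exactly one triangle, the one that it forms with the spokes of its endpoints.

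\begin{lemma}\label{lem:main}
Let $M=4k-4+2t$. If $x$ and $y$ intersect, then $G_{x,y}$ has a triangle edge transversal of size $M$. Conversely, if $G_{x,y}$ has one of size at most $M$, then $x$ and $y$ intersect.
\end{lemma}

\begin{proof}
Suppose that $x_{ij}=y_{ij}=1$, and let $R=R_{ij}$. By Claim~\ref{clm:tests}, $R$ passes every test. Take the $4k-4$ spokes in $S_R$, and from each gadget take the two edges given by Claim~\ref{clm:gadget}(2). These $M$ edges cover all triangles of $G$, because $G$ without its gadget nodes consists of two stars. No input edge has both endpoints in $R$, so the triangles of the input edges are covered by $S_R$.

Conversely, let $S$ be a transversal of $G_{x,y}$ with $|S|\le M$. Let $R$ be the set of block nodes whose spokes are not in $S$, and let $z$ be the number of input edges in $S$. The other edges of $S$ form a transversal of $G$. Counting spokes, gadget edges and input edges separately, we get from Claim~\ref{clm:gadget}(1) and then Claim~\ref{clm:tests} that
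\[
M\ \ge\ |S|\ \ge\ (4k-|R|)+\bigl(2t+f(R)\bigr)+z\ \ge\ M+z .
\]
Thus $z=0$ and $f(R)=|R|-4$, and Claim~\ref{clm:tests} gives $R=R_{ij}$ for some $i,j$. If $x_{ij}=0$, then $a$, $a_1^i$ and $a_2^j$ form a triangle with no edge in $S$, which is impossible. Hence $x_{ij}=1$, and in the same way $y_{ij}=1$.
\end{proof}

It remains to run the standard simulation argument~\cite{PR00,ACKP21}, which we include for completeness.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The graph $G_{x,y}$ has $2+4k+3t=16k+12\log k+2$ nodes. Given a sufficiently large $n$, take the largest power of two $k$ for which this number is at most $n$, so that $k=\Theta(n)$. Attach leaves to $a$ until there are exactly $n$ nodes, which creates no triangle, and fix the identifiers independently of $x$ and $y$. Every node other than $a$ and $b$ is adjacent to one of them, and the node $w$ of any bit test is adjacent to both. Hence the diameter is at most $4$.

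Let $V_B$ consist of $b$, the blocks $B_1$ and $B_2$, the gadget nodes of their selection tests, and the node $v$ of every bit test. Let $V_A$ consist of all other nodes. The edges between $V_A$ and $V_B$ are the edges $uv$, $wv$ and $wb$ of the bit tests. There are $12\log k$ of them, and they do not depend on the inputs. Only edges inside $V_A$ depend on $x$, and only edges inside $V_B$ depend on $y$.

Alice and Bob can therefore simulate a $T$-round algorithm on $G_{x,y}$. Alice runs the nodes of $V_A$, Bob runs those of $V_B$, and they send each other the messages that cross the cut. This takes $O(\log^2 n)$ bits per round.

If the algorithm decides whether there is a transversal of size $M$, then by Lemma~\ref{lem:main} its answer tells whether $x$ and $y$ intersect. If it finds a minimum transversal, the players simulate one more round, after which both endpoints of each marked edge know that it is marked. Alice then sends the number of marked edges inside $V_A$, using $O(\log n)$ bits. Bob adds the number of remaining marked edges, all of which he knows. By Lemma~\ref{lem:main}, the total is at most $M$ exactly when $x$ and $y$ intersect.

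In both cases the protocol uses $O((T+1)\log^2 n)$ bits, and it is correct whenever the algorithm is. Theorem~\ref{thm:disj} with $K=k^2=\Theta(n^2)$ gives $T=\Omega(n^2/\log^2 n)$.
\end{proof}

\end{document}
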